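\documentclass[11pt,a4paper]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\def\R{\mathbb R}
\def\C{\mathbb C}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\DD{\mathcal D}
\def\SS{\mathcal S}
\def\UT{\mathrm{UT}}
\def\ii{\mathrm i}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dft}{def}
\DeclareMathOperator{\Var}{Var}

\theoremstyle{plain}
\newtheorem{mainthm}{Theorem}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title{Comparability of random mixed states under Gibbs-preserving channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A faithful state $\gamma$ on $\C^n$ induces a preorder on density matrices: $\sigma\prec_\gamma\rho$ if a quantum channel fixes $\gamma$ and sends $\rho$ to $\sigma$. For diagonal states this is thermomajorization. We draw $\rho$ and $\sigma$ independently from the uniform (Hilbert--Schmidt) measure on all density matrices and let $n\to\infty$. If the eigenvalues of $\gamma$ stay away from a flat spectrum, in an explicit averaged sense, then $\sigma\prec_\gamma\rho$ has probability $e^{-\Theta(n^2)}$, and this remains true when a small constant error is allowed. For asymptotically flat spectra, the mean conversion error tends to zero and the probability is $e^{-o(n^2)}$. For channels with upper-triangular Kraus operators, which model zero temperature, the probability is exactly $1/n$ for Haar-random pure states and $e^{-\Theta(n^2)}$ for uniform mixed states.
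\end{abstract}

\maketitle

\section{Introduction}

Order relations enter quantum physics through resource theories. One declares a semigroup of operations to be free, and places a state below another when a free operation produces the first from the second. In thermodynamics, the least that can be asked of a free operation is that it leave the equilibrium state unchanged. For states that are diagonal in the energy basis, this requirement leads to thermomajorization~\cite{HO}, whose extreme cases are majorization at infinite temperature and upper-triangular majorization at zero temperature~\cite{NG}.

Cunden, Czartowski, Gramegna and de Oliveira Junior~\cite{CCGO} asked, for an arbitrary semigroup of stochastic matrices, how often two random states are comparable, and how well one can be converted into the other when they are not. They treated the two extreme cases, for uniform points of the probability simplex. At zero temperature they found that the probability of conversion is exactly $1/n$. At infinite temperature this probability was known to vanish~\cite{CFFG,JKM}, and they proved that the maximal success probability of conversion nevertheless tends to $1$. Incomparability is then typical, but an arbitrarily small tolerance removes it.

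Diagonal states form a null set among the states of a quantum system. A generic state has coherence between energy levels, and its convertibility is no longer decided by Lorenz curves. We therefore ask: how often are two generic \emph{density matrices} comparable, and does a small tolerance still help? The version of the first question without a Hamiltonian is Nielsen's conjecture. It was proved by Jain, Kwan and Michelen~\cite{JKM}, who point to thermomajorization as a setting where their method does not directly apply.

Let $\DD_n$ be the set of $n\times n$ density matrices, with its \textbf{uniform measure} (normalised Lebesgue measure). For a faithful state $\gamma$, let $\SS_\gamma$ be the semigroup of quantum channels $\Phi$ with $\Phi(\gamma)=\gamma$. We write $\sigma\prec_\gamma\rho$ if $\Phi(\rho)=\sigma$ for some $\Phi\in\SS_\gamma$, and define the \textbf{conversion error}
\[
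\delta_\gamma(\sigma,\rho)=\min_{\Phi\in\SS_\gamma}\|\Phi(\rho)-\sigma\|_1 .
\]

\subsection{Positive temperature}
The answer is governed by one parameter. If $q_1,\dots,q_n$ are the eigenvalues of $\gamma$, set
\begin{equation}\label{eq:kappa}
\kappa(\gamma)=\frac1{n^2}\sum_{i,j=1}^n\Big(\frac{q_i-q_j}{q_i+q_j}\Big)^2 .
\end{equation}
This number is small exactly when almost all energy levels lie in a single window that is narrow compared with the temperature.

\begin{mainthm}\label{thm:A}
Let $\rho,\sigma$ be independent and uniform in $\DD_n$.
\begin{enumerate}
\item For every $\kappa_0>0$ there are $c>0$ and $n_0$ such that, for all $n\ge n_0$ and all faithful $\gamma$ with $\kappa(\gamma)\ge\kappa_0$,
\begin{equation}\label{eq:A}
e^{-Cn^2}\le \P(\sigma\prec_\gamma\rho)\le \P\big(\delta_\gamma(\sigma,\rho)\le c\big)\le e^{-cn^2}.
\end{equation}
The constant $C$ is absolute.
\item If the states $\gamma_n\in\DD_n$ are faithful and $\kappa(\gamma_n)\to0$, then $\E\,\delta_{\gamma_n}(\sigma,\rho)\to0$ and $\P(\sigma\prec_{\gamma_n}\rho)=e^{-o(n^2)}$.
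\end{enumerate}
\end{mainthm}

Part (1) makes no assumption on gaps, degeneracies or the norm of the Hamiltonian. It applies at every fixed finite positive temperature if the empirical distribution of the energies has a nondegenerate limit. It also applies to $N$ independent spins in a fixed nonzero field, where $n=2^N$ and $\kappa\to1$. The upper bound passes to every semigroup contained in $\SS_\gamma$, such as that of thermal operations.

The failure of approximate conversion is caused by coherence. For uniform diagonal states the error tends to zero whatever $\gamma$ is (Proposition~\ref{prop:diag}).

\subsection{Zero temperature}
Let $\SS_\UT$ be the semigroup of channels with upper-triangular Kraus operators, and define $\prec_\UT$ and $\delta_\UT$ as above. Let $\Pi_\UT(\sigma,\rho)$ be the largest $p$ such that $\Phi(\rho)\ge p\sigma$ for some $\Phi\in\SS_\UT$.

\begin{mainthm}\label{thm:B}
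\begin{enumerate}
\item If $\rho,\sigma$ are independent Haar-random pure states and $n\ge2$, then
\[
\P(\sigma\prec_\UT\rho)=\frac1n,\qquad \P\big(\Pi_\UT(\sigma,\rho)\le t\big)=\Big(1-\frac1n\Big)t\quad(0<t<1).
\]
\item If $\rho,\sigma$ are independent and uniform in $\DD_n$, then for an absolute constant $c>0$ and all large $n$,
\[
7^{-n^2}\le\P(\sigma\prec_\UT\rho)\le\P\big(\delta_\UT(\sigma,\rho)\le c\big)\le e^{-cn^2}.
\]
\end{enumerate}
\end{mainthm}

Part (1) is a short reduction to the exact formulae of~\cite{CCGO}. It identifies their solvable model as the pure-state case of the quantum problem. Part (2) shows how differently mixed states behave.

The upper bounds come from the following argument. Certain monotones take almost the same value on $\rho$ and on $\sigma$. A channel that nearly converts $\rho$ into $\sigma$ therefore nearly attains equality in the corresponding data processing inequalities. This forces it to carry many matrices built from $\rho$ onto their counterparts built from $\sigma$. For $k$ such pairs the total overlap is then of order $k$. But $\rho$ and $\sigma$ are independent, and a random matrix estimate shows that no channel achieves an overlap of order larger than $\sqrt k$.

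\subsection{Outline of the paper}
Section~\ref{sec:back} collects definitions and standard facts. Section~\ref{sec:vol} relates the volume of comparable pairs to the mean conversion error (Theorem~\ref{thm:vol}). Section~\ref{sec:err} characterises when this error vanishes (Theorem~\ref{thm:err}), treats temperatures that grow with $n$ (Theorem~\ref{thm:hot}), and discusses the success probability. The main proofs are in Section~\ref{sec:proofs}. Two technical estimates are proved in the appendices.

\section{Background}\label{sec:back}

\subsection{Channels and norms}
A \textbf{channel} is a completely positive trace-preserving map $\Phi$ on the algebra $M_n$ of complex $n\times n$ matrices. It has a \textbf{Stinespring isometry} $W\colon\C^n\to\C^n\otimes\C^{n^2}$, for which the adjoint map is $\Phi^*(X)=W^*\widehat XW$. Here and below, $\widehat X=X\otimes1$.

The operator norm is $\|\cdot\|$ and the trace norm is $\|\cdot\|_1$. We also use the normalised quantities
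\[
\tau=\tfrac1n\tr,\qquad |X|_1=\tfrac1n\|X\|_1,\qquad |X|_2=\tau(X^*X)^{1/2}.
\]
The last one is defined for every operator $X$ with domain $\C^n$.

\subsection{Gibbs-preserving channels}
We choose the basis $e_1,\dots,e_n$ so that $\gamma=\diag(q_1,\dots,q_n)$ with $q_1\ge\dots\ge q_n>0$. We call $E_i=-\log q_i$ the \textbf{energies}; they are measured in units of the temperature. The summand in~\eqref{eq:kappa} equals $\tanh^2((E_i-E_j)/2)$.

The \textbf{maximal success probability} $\Pi_\gamma(\sigma,\rho)$ is the largest $p$ such that $\Phi(\rho)\ge p\sigma$ for some $\Phi\in\SS_\gamma$. It satisfies
\begin{equation}\label{eq:dPi}
\delta_\gamma\le2(1-\Pi_\gamma).
\end{equation}
We shall repair channels that do not fix $\gamma$ by the following standard device.

\begin{lem}\label{lem:repair}
Let $\Psi$ be a channel with $\Psi(\gamma)\le\lambda\gamma$, where $\lambda\ge1$. There is $\Phi\in\SS_\gamma$ such that, for all states $\rho$,
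\[
\Phi(\rho)=\gamma+\lambda^{-1}\Psi(\rho-\gamma),\qquad \|\Phi(\rho)-\Psi(\rho)\|_1\le2(1-\lambda^{-1}).
\]
\end{lem}
\begin{proof}
Take $\Phi(X)=\lambda^{-1}\Psi(X)+\tr(X)\,(\gamma-\lambda^{-1}\Psi(\gamma))$.
\end{proof}

\begin{rem}[Physics]
Gibbs-preserving channels can create coherence, and so they are strictly more powerful than thermal operations~\cite{FOR}. Convertibility under them is a semidefinite feasibility problem, with a complete but infinite family of entropic conditions~\cite{GJBDM}.

The channels in $\SS_\UT$ never move population to a higher level. They include the cooling maps of~\cite{NG}. On diagonal states they induce the UT-majorization of~\cite{CCGO} with the coordinates reversed, since our ground state is $e_1$.
\end{rem}

\subsection{Uniform random states}
The facts in this subsection are standard; see~\cite{AS}. A uniform state has the form $\rho=\xi\xi^*$, with $\xi$ uniform on the unit sphere of $M_n$ for the Hilbert--Schmidt norm $\|\cdot\|_{\rm HS}$. Unless stated otherwise, $\rho$ and $\sigma$ are independent and uniform, and
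\[
R=n\rho,\qquad S=n\sigma .
\]
We have $R=U\diag(r_1,\dots,r_n)U^*$, with $U$ Haar distributed and independent of the eigenvalues. The empirical law of the eigenvalues converges in probability to the Marchenko--Pastur law $\nu$, which has a density on $[0,4]$, mean $1$ and variance $1$. Moreover,
\begin{equation}\label{eq:typ}
\P\big(\|R\|\le5\text{ and }\min_iR_{ii}\ge3/4\big)\to1 .
\end{equation}

Suppose that $f(\sigma,\rho)$ is $1$-Lipschitz in each variable for the trace norm. On the sphere, $\|\xi\xi^*-\xi'\xi'^*\|_1\le2\|\xi-\xi'\|_{\rm HS}$. L\'evy's inequality, applied in each variable, therefore gives an absolute constant $c_1>0$ with
\begin{equation}\label{eq:levy}
\P(|f-\E f|\ge x)\le4e^{-c_1x^2n^2},\qquad x\ge0 .
\end{equation}
Channels contract the trace norm, so~\eqref{eq:levy} applies to $\delta_\gamma$ and $\delta_\UT$.

\section{Volume of the set of comparable pairs}\label{sec:vol}

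When $\gamma$ is maximally mixed, $\sigma\prec_\gamma\rho$ means that the spectrum of $\rho$ majorizes that of $\sigma$. The square case of Nielsen's conjecture then reads as follows.

\begin{thm}[\cite{JKM}]
If $\gamma$ is maximally mixed, then $\P(\sigma\prec_\gamma\rho)\to0$ as $n\to\infty$.
\end{thm}

For other $\gamma$, volumes of the sets of reachable diagonal states were studied in~\cite{OCZK}. We are not aware of an earlier high-dimensional estimate for states that do not commute with $\gamma$. Our first result reduces the problem, on the scale $n^2$, to the study of the \textbf{mean error}
\[
\bar\delta_\gamma=\E\,\delta_\gamma(\sigma,\rho)\in[0,2].
\]

\begin{thm}\label{thm:vol}
There are absolute constants $C$ and $n_0$ such that, for all $n\ge n_0$ and every faithful $\gamma$,
\[
\tfrac14\exp\big(-C\,\bar\delta_\gamma^{\,1/2}\,n^2\big)\le\P(\sigma\prec_\gamma\rho)\le4\exp\big(-c_1\,\bar\delta_\gamma^{\,2}\,n^2\big).
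\]
\end{thm}

The upper bound is~\eqref{eq:levy}. For the lower bound we show that the convex set of states reachable from a typical $\rho$ contains an operator-norm ball with radius of order $1/n$, uniformly in $\gamma$.

\section{Error and success probability of conversion}\label{sec:err}

We start with the classical model, in which approximate conversion is typical at every temperature.

\begin{prop}\label{prop:diag}
Let $X,Y$ be independent uniform points of the probability simplex. Then $\delta_\gamma(\diag X,\diag Y)\to0$ in probability as $n\to\infty$, uniformly in the faithful diagonal state $\gamma$.
\end{prop}
\begin{proof}
Put $C_x(t)=\sum_i(x_i-tq_i)_+$ for $t\ge0$. A stochastic matrix fixing $q$ sends $y$ to $x$ if and only if $C_x\le C_y$~\cite{RSS}, and such a matrix defines a channel in $\SS_\gamma$.

Let $\epsilon=\sup_t(C_x(t)-C_y(t))$. Choose $t_0$ so that $x'=\min(x,t_0q)$ has mass $1-\epsilon$, and then $t_1$ so that $x''=\max(x',t_1q)$ has mass $1$. Then $C_{x''}(t)=1-t$ for $t\le t_1$, and $C_{x''}(t)=(C_x(t)-\epsilon)_+$ for $t\ge t_1$. Thus $C_{x''}\le C_y$, and the error is at most $\|x-x''\|_1\le2\epsilon$.

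The vector $X$ is within $o(1)$ in $\ell_1$ of $Z/n$, in probability, where the $Z_i$ are independent standard exponentials. The function $C_{Z/n}(t)$ is monotone, has variance at most $1/n$, and has a continuous mean going from $1$ to $0$. Chebyshev's inequality at finitely many quantiles of this mean gives $\sup_t|C_X-C_Y|\to0$ in probability, uniformly in $q$.
\end{proof}

For density matrices the conclusion is reversed, except in the flat case. This is the central result of the paper.

\begin{thm}\label{thm:err}
Along any sequence of faithful states $\gamma$ whose dimensions tend to infinity,
\[
\bar\delta_\gamma\to0\quad\text{if and only if}\quad\kappa(\gamma)\to0 .
\]
\end{thm}

In particular, the convergence of the success probability to $1$, found in~\cite{CCGO} for majorization, fails when $\kappa$ is bounded below.

\begin{cor}\label{cor:Pi}
There is an absolute constant $c_0>0$ such that $\P(\Pi_\gamma(\sigma,\rho)\ge c_0)\to1$, uniformly in the faithful state $\gamma$. If $\kappa(\gamma)\ge\kappa_0>0$ and $n\ge n_0(\kappa_0)$, then $\P(\Pi_\gamma(\sigma,\rho)\ge1-c)\le e^{-cn^2}$ with $c=c(\kappa_0)>0$.
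\end{cor}

\begin{rem}[Monotones and work]
By~\eqref{eq:levy}, any fixed $1$-Lipschitz monotone takes the same value on $\rho$ and $\sigma$ up to $O(1/n)$ in probability. The constant error in Theorem~\ref{thm:A}(1) therefore cannot be certified by one such monotone chosen in advance.

By Lemma~\ref{lem:repair}, the bound $e^{-cn^2}$ persists, with a smaller $c$, if one allows all channels with $\Psi(\gamma)\le e^{c}\gamma$. This relaxation is the usual way to model an investment of work equal to $c$ times the temperature.
\end{rem}

The obstruction appears well before $\kappa$ is of order one.

\begin{thm}\label{thm:hot}
For every $v>0$ there are $c,C>0$ with the following property. Let $H\in M_n$ be Hermitian with $\|H\|\le1$, $\tau(H)=0$ and $\tau(H^2)\ge v$. Let $0\le\beta\le1$ and $\gamma=e^{-\beta H}/\tr e^{-\beta H}$. Then
\[
\P(\sigma\prec_\gamma\rho)\le\P\big(\delta_\gamma(\sigma,\rho)\le c\beta^2\big)\le Ce^{-c\beta^4n^2}.
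\]
\end{thm}

This bound tends to zero as soon as $\beta\sqrt n\to\infty$. We do not prove that the powers of $\beta$ are optimal. The dependence of the constants on $v$ here, and on $\kappa_0$ in Theorem~\ref{thm:A}, comes from a compactness argument and is not explicit.

For pure states at zero temperature, the success probability has a closed form.

\begin{prop}\label{prop:pure}
Let $\varphi,\psi$ be unit vectors with nonzero entries, and put $X_k=\sum_{i\ge k}|\varphi_i|^2$ and $Y_k=\sum_{i\ge k}|\psi_i|^2$. Then
\[
\Pi_\UT(\varphi\varphi^*,\psi\psi^*)=\min_{1\le k\le n}Y_k/X_k .
\]
\end{prop}
\begin{proof}
Let $P$ be the projection onto $\operatorname{span}(e_k,\dots,e_n)$. Every upper-triangular $K$ satisfies $PK=PKP$. Hence $\Phi^*(P)\le P$ for $\Phi\in\SS_\UT$, and $\Phi(\psi\psi^*)\ge p\varphi\varphi^*$ implies $pX_k\le Y_k$.

The converse is a case of Lance's interpolation theorem~\cite{Lance}; here is a direct argument. Let $p$ be the minimum. After applying diagonal unitaries, we may assume that both vectors have positive entries. Define isometries $J,J'\colon\C^n\to L^2[0,1]$ by sending $e_i$ to the normalised indicators of $[Y_{i+1},Y_i)$ and $[pX_{i+1},pX_i)$ respectively, where $X_{n+1}=Y_{n+1}=0$. Then $K=J'^*J$ is a contraction with $K\psi=\sqrt p\,\varphi$. It is upper triangular because $pX_i\le Y_i$. The upper-triangular operators $e_1e_j^*(1-K^*K)^{1/2}$, $1\le j\le n$, complete $K$ to a channel.
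\end{proof}

\section{Proofs}\label{sec:proofs}

In this section $o_\P(1)$ denotes a quantity that tends to zero in probability. The letter $G$ denotes an $n\times n$ matrix of independent centred complex Gaussians of variance $1/n$.

\subsection{Preparatory propositions}
A \textbf{symbol} is a family $F=(F_1,\dots,F_n)$ of bounded Borel functions on $(0,\infty)$. Put $|F|_\infty=\sup_{i,r}|F_i(r)|$ and
\[
F[R]=\sum_{i=1}^ne_ie_i^*\,F_i(R).
\]
Fix $t>0$ and put $\Gamma=t\gamma$. The symbol $F_i(r)=r/(r+tq_i)$ produces a matrix $A_R=F[R]$ with
\begin{equation}\label{eq:syl}
\Gamma A_R=(1-A_R)R .
\end{equation}
Define
\begin{equation}\label{eq:Q}
Q(R)=\tau\big((1-A_R)R(1-A_R)^*\big)+\tau(A_R^*\Gamma A_R)=\tau(\Gamma A_R),
\end{equation}
where the second equality follows from~\eqref{eq:syl}.

The quadratic expression in~\eqref{eq:Q} is the one in Kosaki's formula for relative entropy~\cite{Kosaki}. The next identity is a form of the mechanism behind Petz's theorem on equality in data processing~\cite{Petz}; see~\cite{CV} for related stability estimates.

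\begin{prop}\label{prop:id}
Let $\Phi\in\SS_\gamma$ have Stinespring isometry $W$. Let $A=A_R$ and $B\in M_n$, and put $D_1=\widehat BW-WA$ and $D_2=\widehat B^*W-WA^*$. Then
\begin{equation}\label{eq:id}
|D_1R^{1/2}|_2^2+|D_2\Gamma^{1/2}|_2^2=\tau\big((1-B)\Phi(R)(1-B)^*\big)+\tau(B^*\Gamma B)-Q(R).
\end{equation}
For $B=A_S$, the right-hand side is at most
\begin{equation}\label{eq:gap}
Q(S)-Q(R)+\|1-A_S\|^2\,|\Phi(R)-S|_1 .
\end{equation}
\end{prop}
\begin{proof}
Since $\Phi(\Gamma)=\Gamma$, the first two terms on the right of~\eqref{eq:id} add up to
\[
|(1-\widehat B)WR^{1/2}|_2^2+|\widehat B^*W\Gamma^{1/2}|_2^2 .
\]
Substitute $(1-\widehat B)W=W(1-A)-D_1$ and $\widehat B^*W=WA^*+D_2$, and expand. The squared terms give $Q(R)$ and the left side of~\eqref{eq:id}. With $Z=W^*D_1$ we have $W^*D_2=Z^*$, so the cross terms are
\[
-2\operatorname{Re}\tau\big((1-A)RZ^*\big)+2\operatorname{Re}\tau(\Gamma AZ^*).
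\]
They cancel by~\eqref{eq:syl}. To obtain~\eqref{eq:gap}, write $\Phi(R)=S+(\Phi(R)-S)$.
\end{proof}

\begin{prop}\label{prop:sym}
For every deterministic symbol $F$,
\begin{equation}\label{eq:sym}
\E\|F[R]\|\le C|F|_\infty,\qquad \E|F[R]|_2^2=\E\,\frac1{n^2}\sum_{i,l}|F_i(r_l)|^2,
\end{equation}
with $C$ absolute. Moreover, $Q(S)-Q(R)=o_\P(1)$ uniformly in $t$ and $\gamma$.
\end{prop}
\begin{proof}
Condition on the eigenvalues and let $\mathbf F=(F_i(r_l))_{i,l}$. Then $F[R]=(\mathbf F\circ U)U^*$, where $\circ$ is the entrywise product. The equality in~\eqref{eq:sym} follows from $\E|U_{il}|^2=1/n$.

Realise $U$ as the unitary factor in the polar decomposition $G=U|G|$. Then $\E(G\mid U)=a_nU$, where $a_n=\E\,\tau(|G|)$ is bounded below by a positive absolute constant. Jensen's inequality and the contraction principle give
\[
\E\|\mathbf F\circ U\|\le a_n^{-1}\E\|\mathbf F\circ G\|\le a_n^{-1}|F|_\infty\E\|G\|\le C|F|_\infty .
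\]

Finally,
\[
Q(R)=\frac1n\sum_{i,l}|U_{il}|^2\frac{tq_ir_l}{r_l+tq_i}.
\]
When $\|R\|\le5$, this is a $10n^{-1/2}$-Lipschitz function of $U$ for $\|\cdot\|_{\rm HS}$. By concentration on the unitary group, it differs by $o_\P(1)$ from its conditional mean $\frac1n\sum_lh(r_l)$, where $h(r)=\frac1n\sum_itq_ir/(r+tq_i)$. The function $h$ is $1$-Lipschitz, so this mean equals $\int h\,d\nu+o_\P(1)$ uniformly in $t$ and $\gamma$. The same holds for $S$.
\end{proof}

Call a unitary $w\in M_n$ \textbf{$k$-spread} if each of the $k^2$ arcs
\[
\{e^{\ii\theta}:2\pi a/k^2\le\theta<2\pi(a+1)/k^2\},\qquad 0\le a<k^2,
\]
contains at most $2n/k^2$ of its eigenvalues. Since $\nu$ has a density, the Riemann--Lebesgue lemma shows that its images under $r\mapsto r^{-\ii y}$ and $r\mapsto e^{\ii yr}$ tend to the uniform law on the circle as $y\to\infty$. Hence for every $k$ there is $y=y(k)$ such that
\begin{equation}\label{eq:spread}
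\P\big(R^{-\ii y}\text{ and }e^{\ii yR}\text{ are $k$-spread}\big)\to1 .
\end{equation}

\begin{prop}\label{prop:modes}
There is an absolute constant $C_0$ such that the following holds for every $k\ge1$ and all $n\ge n_0(k)$. Let $w$ be a $k$-spread unitary, and let $Y_0,\dots,Y_{k-1},Z_0\in M_n$ be contractions with $\tr Z_0=0$. Put $Z=V^*Z_0V$, where $V$ is Haar distributed. Then
\begin{equation}\label{eq:tensor}
\E\Big\|\sum_{j<k}Y_j\otimes w^jZw^{-j}\Big\|\le C_0\sqrt k .
\end{equation}
Consequently, for all contractions $L,L'$,
\begin{equation}\label{eq:modes}
\E\sup_\Phi\Big|\sum_{j<k}\tau\big(Lw^jZw^{-j}L'\,\Phi(Y_j)\big)\Big|\le C_0\sqrt k ,
\end{equation}
where the supremum runs over all channels on $M_n$.
\end{prop}

We deduce this from an inequality of Haagerup and Thorbj\o rnsen in Appendix~\ref{app:modes}. The idea of separating independent random matrix models by a tensor norm appears in the work of Pisier~\cite{PisQE} and Hayes~\cite{Hayes}.

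The last preparatory result provides the lower bounds.

\begin{prop}\label{prop:ball}
There is an absolute constant $c_0>0$ such that, with probability tending to $1$ uniformly in the faithful state $\gamma$,
\begin{equation}\label{eq:ball}
(1-c_0)\gamma+c_0\omega\prec_\gamma\rho\qquad\text{for every state $\omega$ with }\|\omega\|\le5/n .
\end{equation}
\end{prop}
\begin{proof}
Put $a=\frac14\int|r-1|\,d\nu(r)$. By unitary invariance and convexity, $\E\|\rho-\gamma\|_1\ge\E|R-1|_1$, which exceeds $3a$ for large $n$. By~\eqref{eq:typ} and~\eqref{eq:levy}, we may therefore assume that $\|\rho-\gamma\|_1\ge2a$ and that $n\rho_{kk}\ge3/4$ for all $k$. Let $P$ project onto the positive part of $\rho-\gamma$, so that $\tr P(\rho-\gamma)\ge a$.

Let $m$ be the last index with $q_m\ge1/(2n)$. Factor $n\omega=TT^*$ with $T$ upper triangular, and let $t_1,\dots,t_n$ be the columns of $T$. The matrix $\omega_0=\frac1n\sum_{k\le m}t_kt_k^*$ is supported on the first $m$ levels and has norm at most $5/n$. Thus $\omega_0\le10\gamma$.

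The matrix $\gamma^{-1/2}T\gamma^{1/2}$ is the entrywise product of $T$ with $(e^{-|E_i-E_k|/2})_{i,k}$. The latter matrix is positive semidefinite with unit diagonal, so the product has norm at most $\|T\|\le\sqrt5$. Hence $T\gamma T^*\le5\gamma$.

Consider the completely positive map
\[
\Psi_0(X)=\frac{\tr(PX)}{\tr P(\rho-\gamma)}\,\omega_0+\sum_{k>m}\frac{X_{kk}}{n(\rho_{kk}-q_k)}\,t_kt_k^* .
\]
The denominators in the sum are at least $1/4$. With $b=10/a+20$, we obtain
\[
\Psi_0(\rho-\gamma)=\omega,\qquad\Psi_0(\gamma)\le b\gamma,\qquad\tr\Psi_0(X)\le b\tr X\quad(X\ge0).
\]
It follows that $\Psi(X)=b^{-1}\Psi_0(X)+\big(\tr X-b^{-1}\tr\Psi_0(X)\big)\gamma$ is a channel with $\Psi(\gamma)\le2\gamma$ and $\Psi(\rho-\gamma)=(\omega-\gamma)/b$. Lemma~\ref{lem:repair} gives~\eqref{eq:ball} with $c_0=1/(2b)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:vol}}
Only the lower bound remains. Write $\bar\delta=\bar\delta_\gamma$; we may assume $\bar\delta>0$. Let $K_\rho=\{\Phi(\rho):\Phi\in\SS_\gamma\}$, a compact convex set. Let $B_1$ and $B_\infty$ be the unit balls of the trace norm and the operator norm in the space of traceless Hermitian matrices.

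Markov's inequality gives $\P(\delta_\gamma>8\bar\delta)\le1/8$. So, with probability at least $3/4$ over $\rho$,
\begin{equation}\label{eq:half}
\vol(K_\rho+8\bar\delta B_1)\ge\tfrac12\vol(\DD_n).
\end{equation}
For large $n$, both~\eqref{eq:half} and~\eqref{eq:ball} hold with probability at least $1/2$. Fix such a $\rho$. Taking $\omega=(1+X)/n$ with $X\in B_\infty$ shows that $K_\rho$ contains a translate of $B=(c_0/n)B_\infty$. By convexity, $K_\rho+\eta B$ lies in a translate of $(1+\eta)K_\rho$ for every $\eta>0$.

By Lemma~\ref{lem:cover}, $8\bar\delta B_1$ is covered by at most $\exp(C\bar\delta n^2/\eta)$ translates of $\eta B$. Therefore
\[
\tfrac12\vol(\DD_n)\le\exp(C\bar\delta n^2/\eta)\,(1+\eta)^{n^2}\vol(K_\rho).
\]
Choose $\eta=\bar\delta^{1/2}$ and average over $\rho$. \qed

\subsection{Proof of Theorem~\ref{thm:err}: flat spectra}
Suppose that $\kappa(\gamma)\to0$. Then there are $\eta=\eta_n\to0$ and a set of at least $(1-\eta)n$ levels whose energies differ by at most $\eta$. Let $P$ project onto these levels, and put $R'=PRP$ and $S'=PSP$. If $\|R\|,\|S\|\le5$, then $|R-R'|_1$ and $|S-S'|_1$ are at most $10\eta$.

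Let $U$ be a unitary that acts as the identity on $\ker P$ and, on the range of $P$, sends an ordered eigenbasis of $R'$ to one of $S'$. The $\ell_1$ distance between ordered spectra is at most the trace distance, and $R$ and $S$ have the same limiting spectrum. Hence $|UR'U^*-S'|_1=o_\P(1)$, and so $\|U\rho U^*-\sigma\|_1=o_\P(1)$.

Since $U\gamma U^*\le e^\eta\gamma$, Lemma~\ref{lem:repair} gives $\delta_\gamma=o_\P(1)$. As $\delta_\gamma\le2$, its mean tends to zero.

\subsection{Proof of Theorem~\ref{thm:err}: the obstruction}
Suppose, for a contradiction, that along a subsequence $\kappa(\gamma)\ge\kappa_0>0$ and $\bar\delta_\gamma\to0$. Choose measurably an optimal channel $\Phi\in\SS_\gamma$ and a Stinespring isometry $W$ for it. Then
\[
\epsilon:=|\Phi(R)-S|_1=\delta_\gamma(\sigma,\rho)=o_\P(1).
\]

\subsubsection*{Step 1: symbols that the channel must intertwine}
Define a random seminorm on symbols by
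\[
\dft(F)=\big|\big(\widehat{F[S]}\,W-WF[R]\big)R^{1/2}\big|_2 .
\]
Call a deterministic sequence of symbols \textbf{admissible} if $|F|_\infty$ is bounded along the sequence and $\dft(F)=o_\P(1)$. Admissible sequences form a vector space that contains the constants. By Propositions~\ref{prop:id} and~\ref{prop:sym}, it contains $F_i(r)=r/(r+t_nq_i)$ for every choice of $t_n>0$.

For any symbol, the triangle inequality gives
\[
\dft(F)\le\|S\|^{1/2}|F[S]|_2+\|F[S]\|\,\epsilon^{1/2}+\|R\|^{1/2}|F[R]|_2 .
\]
Apply this to a difference of symbols and use~\eqref{eq:sym}. We find that a bounded sequence $F$ is admissible if, for every $\eta>0$, there is an admissible $F'$ with
\begin{equation}\label{eq:closure}
\limsup_n\ \E\,\frac1{n^2}\sum_{i,l}|F_i(r_l)-F'_i(r_l)|^2\le\eta .
\end{equation}

The constants and the functions $z\mapsto z/(z+t)$, $t>0$, span a dense subspace of $C[0,\infty]$. Indeed, a measure that annihilates them has zero Stieltjes transform and zero total mass. Consequently, for every fixed $\phi\in C[-\infty,\infty]$ and every real sequence $x_n$,
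\begin{equation}\label{eq:adm}
F_i(r)=\phi(\log r+E_i-x_n)\quad\text{is admissible.}
\end{equation}

Let $\mu_n$ be the empirical law of the energies. We distinguish two cases, according to whether
\begin{equation}\label{eq:vanish}
\sup_x\mu_n([x-L,x+L])\to0\qquad\text{for every }L>0 .
\end{equation}
In both cases $k$ is fixed while $n\to\infty$, and is taken large at the end.

\subsubsection*{Step 2: the energies disperse}
Assume~\eqref{eq:vanish}. Fix $\alpha\in(0,1)$, and take $x_n=E_{\lceil\alpha n\rceil}$ and $\phi(x)=e^x/(1+e^x)$ in~\eqref{eq:adm}. If $|\log r|\le L$ and $|E_i-x_n|>2L$, this symbol is within $e^{-L}$ of $\mathbf 1_{\{i>\alpha n\}}$. By~\eqref{eq:vanish}, the expected proportion of the remaining pairs $(i,r_l)$ has upper limit at most $\nu(|\log r|>L)$. Letting $L\to\infty$ in~\eqref{eq:closure}, we conclude that $F_i=\mathbf 1_{\{i>\alpha n\}}$ is admissible.

Let $w$ be the diagonal unitary with $w_{ii}=e^{2\pi\ii a/k^2}$ for $an/k^2<i\le(a+1)n/k^2$. It is $k$-spread for large $n$. Each power of $w$ is a fixed linear combination of the above step symbols and the constant symbol. Hence
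\[
\big|\widehat w^{\,j}WR^{1/2}-Ww^jR^{1/2}\big|_2=o_\P(1).
\]
Both operators here have $|\cdot|_2$-norm $1$. Multiplying each by its adjoint and taking the partial trace gives
\[
\big|w^j\Phi(R)w^{-j}-\Phi(w^jRw^{-j})\big|_1=o_\P(1).
\]
Since $\epsilon=o_\P(1)$ and $\tau((S-1)S)=1+o_\P(1)$, it follows that
\begin{equation}\label{eq:caseI}
\sum_{j<k}\tau\big(w^j(S-1)w^{-j}\,\Phi(w^jRw^{-j})\big)=k+o_\P(1).
\end{equation}

Now condition on $R$ and on the spectrum of $S$, on the event $\|R\|,\|S\|\le5$. The matrix $(S-1)/4$ is a Haar conjugate of a traceless contraction. By~\eqref{eq:modes}, the modulus of the sum in~\eqref{eq:caseI} has conditional expectation at most $20C_0\sqrt k$. The event has probability tending to $1$, so $k\le20C_0\sqrt k$. This is false for large $k$.

\subsubsection*{Step 3: a positive fraction of the energies cluster}
Assume that~\eqref{eq:vanish} fails. Shift all energies by a suitable $x_n$, which affects neither $\kappa$ nor~\eqref{eq:adm}, and pass to a subsequence. We may then assume that $\mu_n$ converges vaguely to a measure $\mu$ of mass $m\in(0,1]$. Choose $L_n\to\infty$ so slowly that the restriction of $\mu_n$ to $[-L_n,L_n]$ converges weakly to $\mu$. Put $\chi_i=\mathbf 1_{\{|E_i|\le L_n\}}$.

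For every fixed $u\in\R$, the symbol
\[
F^u_i(r)=\chi_i\,e^{\ii u(E_i+\log r)}
\]
is admissible. To see this, let $h\colon\R\to[0,1]$ be continuous, equal to $1$ on $[-2,2]$ and zero outside $[-3,3]$. Take $\phi(x)=e^{\ii ux}h(x/L)$ in~\eqref{eq:adm}. For large $n$ and $|\log r|\le L$, the two symbols agree both when $|E_i|<L$ and when $|E_i|>L_n$. The expected proportion of the remaining pairs has upper limit at most $\mu(|x|\ge L)+\nu(|\log r|>L)$. This tends to zero as $L\to\infty$, so~\eqref{eq:closure} applies.

Next, fix $u$ such that
\[
v:=m-\Big|\int e^{\ii ux}\,d\mu(x)\Big|^2>0 .
\]
If $m<1$, take $u=0$. If $m=1$, then $\iint\tanh^2((x-x')/2)\,d\mu(x)\,d\mu(x')\ge\kappa_0$. So $\mu$ is not a point mass, and a suitable $u$ exists. Set
\[
D=\diag(\chi_ie^{\ii uE_i}),\qquad D^\circ=D-\tau(D).
\]
Then $\|D^\circ\|\le2$ and $\tau(D^{\circ*}D)\to v$.

For $a\in\R$, consider the contraction
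\[
T_a(R)=F^a[R]^*F^{a+u}[R]=R^{-\ii a}DR^{\ii(a+u)},
\]
and put $\Delta_a=\Phi^*(T_a(S))-T_a(R)$. We have
\[
R^{1/2}\Phi^*(T_a(S))R^{1/2}=\big(\widehat{F^a[S]}WR^{1/2}\big)^*\big(\widehat{F^{a+u}[S]}WR^{1/2}\big).
\]
Admissibility and the Cauchy--Schwarz inequality thus give $|R^{1/2}\Delta_aR^{1/2}|_1=o_\P(1)$. Since $\|\Delta_a\|\le2$, for every $\eta>0$ we have
\[
|\Delta_a|_1\le\eta^{-1}|R^{1/2}\Delta_aR^{1/2}|_1+4\tau(\mathbf 1_{[0,\eta)}(R)).
\]
As $\nu$ has no atom at zero, $|\Delta_a|_1=o_\P(1)$.

Take $y=y(k)$ from~\eqref{eq:spread}, and put
\[
Y_j=\big(R^{-\ii jy}D^\circ R^{\ii(jy+u)}\big)^*,\qquad 0\le j<k .
\]
Then $\tau(Y_jT_{jy}(R))=\tau(D^{\circ*}D)$, and therefore
\begin{equation}\label{eq:caseII}
\sum_{j<k}\tau\big(T_{jy}(S)\,\Phi(Y_j)\big)=kv+o_\P(1).
\end{equation}
On the other hand, $T_{jy}(S)=S^{-\ii jy}D^\circ S^{\ii jy}S^{\ii u}+\tau(D)S^{\ii u}$. So the modulus of the sum in~\eqref{eq:caseII} is at most
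\begin{equation}\label{eq:two}
\Big|\sum_{j<k}\tau\big(S^{-\ii jy}D^\circ S^{\ii jy}S^{\ii u}\,\Phi(Y_j)\big)\Big|+\Big\|\sum_{j<k}R^{-\ii jy}D^\circ R^{\ii jy}\Big\| .
\end{equation}

Work on the event that $R^{-\ii y}$ and $S^{-\ii y}$ are $k$-spread. It depends only on the spectra and has probability tending to $1$. Write $S=V\Lambda V^*$ with $\Lambda$ diagonal, and condition on $R$ and $\Lambda$. Apply~\eqref{eq:modes} with $w=\Lambda^{-\ii y}$, $Z_0=D^\circ/2$, $L=1$, $L'=\Lambda^{\ii u}$, the contractions $Y_j/2$, and the channel $V^*\Phi(\cdot)V$. The first term in~\eqref{eq:two} then has expectation at most $4C_0\sqrt k$.

For the second term, apply~\eqref{eq:tensor} in the eigenbasis of $R$, with identity matrices as coefficients. Its expectation is at most $2C_0\sqrt k$. Comparing with~\eqref{eq:caseII}, we get $kv\le6C_0\sqrt k$. This is false for large $k$, because $v$ does not depend on $k$. Theorem~\ref{thm:err} is proved. \qed

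\subsection{Proof of Theorem~\ref{thm:hot}}
It suffices to find $c,K>0$, depending only on $v$, such that $\bar\delta_\gamma\ge2c\beta^2$ whenever $n\beta^2\ge K$. The theorem then follows from~\eqref{eq:levy} in this range. For $n\beta^2<K$ it holds trivially once $C$ is large.

If there are no such constants, then along some sequence $n\beta^2\to\infty$ and $\bar\delta_\gamma=o(\beta^2)$. Since $\kappa(\gamma)$ is at least a positive absolute multiple of $v\beta^2$, Theorem~\ref{thm:err} forces $\beta\to0$. Choose $t$ so that $\Gamma=e^{-\beta H}$. Comparing rows gives
\[
1-A_R=\int_0^\infty\Gamma e^{-s\Gamma}e^{-sR}\,ds,\qquad A_R=\sum_{l\ge0}(1-\Gamma)^lR(R+1)^{-l-1}.
\]

The first formula shows that $\|1-A_R\|\le e^2$ for every $R\ge0$. Proposition~\ref{prop:id} for the identity channel then gives $|Q(R)-Q(R')|\le e^4|R-R'|_1$. By~\eqref{eq:levy}, $Q(S)-Q(R)$ is of order $1/n$ in probability, and $1/n=o(\beta^2)$. Let $\Phi$ be an optimal channel, with isometry $W$. As $\Gamma\ge e^{-1}$, the second term in~\eqref{eq:id} yields
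\begin{equation}\label{eq:hot}
\big|\widehat{A_S}^{\,*}W-WA_R^*\big|_2=\beta\,o_\P(1).
\end{equation}

The second formula gives, in operator norm,
\[
A_R=f(R)+\beta Hg(R)+O(\beta^2),\qquad f(r)=\frac r{r+1},\quad g(r)=\frac r{(r+1)^2}.
\]
We draw two conclusions from~\eqref{eq:hot}.

First, $|\widehat{f(S)}W-Wf(R)|_2=o_\P(1)$. The same then holds for polynomials in $f$ and, since $f$ is injective, for all continuous functions on $[0,5]$. In particular it holds for the integer powers of $w_R=e^{\ii yR}$ and $w_S=e^{\ii yS}$, where $y=y(k)$.

Second, multiplying the operator in~\eqref{eq:hot} by $W^*$ and taking adjoints gives $|\Phi^*(A_S)-A_R|_2=\beta\,o_\P(1)$. Put $N_R=Hg(R)-g(R)H$. Since $A_R-A_R^*=\beta N_R+O(\beta^2)$, we obtain $|\Phi^*(N_S)-N_R|_2=o_\P(1)$.

Together these give $|\Phi^*(w_S^jN_Sw_S^{-j})-w_R^jN_Rw_R^{-j}|_2=o_\P(1)$. Hence
\begin{equation}\label{eq:caseIII}
\sum_{j<k}\tau\big(w_S^jN_Sw_S^{-j}\,\Phi(w_R^jN_R^*w_R^{-j})\big)=k|N_R|_2^2+o_\P(1).
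\end{equation}
Asymptotic freeness of $H$ and $R$, together with $\tau(H)=0$, gives
\[
|N_R|_2^2=2\tau(H^2g(R)^2)-2\tau\big(Hg(R)Hg(R)\big)=2\tau(H^2)\Var_\nu(g)+o_\P(1).
\]

Now pass to the eigenbasis of $S$ and apply~\eqref{eq:modes}, with $Z_0=H$, to each of the two terms of $N_S$. This is allowed because $g(S)$ commutes with $w_S$. The matrices $g(S)$ and $N_R$ are contractions. So, on the event that $w_S$ is $k$-spread, the modulus of the sum in~\eqref{eq:caseIII} has expectation at most $2C_0\sqrt k$. We get $kv\Var_\nu(g)\le C_0\sqrt k$, which is false for large $k$. \qed

\subsection{Proof of Theorem~\ref{thm:A} and Corollary~\ref{cor:Pi}}
Theorem~\ref{thm:err} applies to arbitrary sequences. Hence for every $\kappa_0>0$ there are $c'>0$ and $n_0$ such that $\bar\delta_\gamma\ge2c'$ whenever $n\ge n_0$ and $\kappa(\gamma)\ge\kappa_0$. By~\eqref{eq:levy}, $\P(\delta_\gamma\le c')\le4e^{-c_1c'^2n^2}$. After adjusting constants, this is the upper bound in~\eqref{eq:A}. The lower bound follows from Theorem~\ref{thm:vol} and $\bar\delta_\gamma\le2$. Part (2) follows from Theorems~\ref{thm:err} and~\ref{thm:vol}.

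The first claim of Corollary~\ref{cor:Pi} is Proposition~\ref{prop:ball} with $\omega=\sigma$, together with~\eqref{eq:typ}. The second follows from~\eqref{eq:dPi} and~\eqref{eq:A}. \qed

\subsection{Proof of Theorem~\ref{thm:B}}
(1) The squared moduli of the entries of a Haar vector are uniform on the simplex. By Proposition~\ref{prop:pure}, $\Pi_\UT$ is therefore the minimal ratio of the partial sums of two independent uniform points of the simplex. By~\cite[Theorem 2]{CCGO}, this ratio equals $1$ with probability $1/n$ and has distribution function $(1-1/n)t$ on $(0,1)$. Finally, $\sigma\prec_\UT\rho$ if and only if $\Pi_\UT(\sigma,\rho)=1$.

(2) Let $\gamma$ be proportional to $\diag(n^{-3},n^{-6},\dots,n^{-3n})$, so that $\kappa(\gamma)\to1$. Let $\Psi\in\SS_\UT$ have upper-triangular Kraus operators $K_j$. Write
\[
\gamma^{-1/2}K_j\gamma^{1/2}=K_j'+K_j'',
\]
where $K_j'$ is the diagonal part of $K_j$. Since $\sum_jK_j^*K_j=1$, we have
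\[
\sum_jK_j'K_j'^*\le1,\qquad\sum_j\|K_j''\|_{\rm HS}^2\le n^{-3}\sum_j\|K_j\|_{\rm HS}^2=n^{-2}.
\]
The triangle inequality for the norm of a row of operators gives $\Psi(\gamma)\le(1+1/n)^2\gamma$. By Lemma~\ref{lem:repair}, $\delta_\gamma\le\delta_\UT+4/n$. The upper bound now follows from Theorem~\ref{thm:A}.

For the lower bound, suppose that $n\rho_{kk}\ge3/4$ for all $k$. Let $\omega$ be a state with $\|\omega\|\le5/n$, and factor $n\omega=\sum_kt_kt_k^*$ as in Proposition~\ref{prop:ball}. The upper-triangular operators $K_k=t_ke_k^*/\sqrt{7n\rho_{kk}}$ satisfy $\sum_kK_k^*K_k\le1$ and $\sum_kK_k\rho K_k^*=\omega/7$. Sending the remaining weight to $e_1$ shows that
\[
\tfrac17\omega+\tfrac67e_1e_1^*\prec_\UT\rho .
\]
By~\eqref{eq:typ}, these states fill a fraction $(1-o(1))7^{-(n^2-1)}$ of $\DD_n$, and the assumption on $\rho$ holds with probability $1-o(1)$. \qed

\appendix

\section{Proof of the tensor norm estimate}\label{app:modes}

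We use the following inequality of Haagerup and Thorbj\o rnsen~\cite{HT}, in the form of~\cite[Corollary 4.5]{PisSub}. Let $a_1,\dots,a_p\in M_d$, and let $G_1,\dots,G_p$ be independent $N\times N$ matrices of independent centred complex Gaussians of variance $1/N$. Then, with $C$ absolute,
\begin{equation}\label{eq:HT}
\E\Big\|\sum_ia_i\otimes G_i\Big\|\le C\Big(1+\sqrt{\frac{1+\log d}N}\Big)\max\Big\{\Big\|\sum_ia_i^*a_i\Big\|,\Big\|\sum_ia_ia_i^*\Big\|\Big\}^{1/2}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:modes}]
\emph{Rounding.} Put $M=k^2$ and $\zeta=e^{2\pi\ii/M}$. Move each eigenvalue of $w$ to the initial point of its arc. This changes $w^j$ by at most $2\pi j/M$ in norm, and so it changes the sum in~\eqref{eq:tensor} by at most $2\pi$. We may therefore assume that $w=\sum_{a\in\mathbb Z_M}\zeta^aP_a$, where the $P_a$ are mutually orthogonal projections of rank at most $N=\lfloor2n/M\rfloor$.

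\emph{Comparison with a Gaussian matrix.} We use a majorization argument from~\cite{ASY}. Consider the seminorm $\mathcal N(X)=\|\sum_jY_j\otimes w^jXw^{-j}\|$. At the cost of a factor $2$, we may assume that $Z_0$ is Hermitian. Its spectrum $z$ has sum zero and entries in $[-1,1]$, so its $l$ largest entries add up to at most $\min(l,n-l)$.

Let $X=G+G^*$ and $X^\circ=X-\tau(X)$, and let $\lambda$ be the expected vector of decreasingly ordered eigenvalues of $X^\circ$. The partial sums of $\lambda$ are concave in $l$ and vanish at $l=0$ and $l=n$. By Wigner's theorem, the partial sum at $l=\lfloor n/2\rfloor$ is at least $cn$ for large $n$, with $c>0$ absolute. So the partial sums are at least $c\min(l,n-l)$, and $z$ is majorized by $\lambda/c$.

The function $z\mapsto\E\,\mathcal N(V^*\diag(z)V)$ is convex and permutation invariant. Hence
\[
\E\,\mathcal N(Z)\le c^{-1}\E\,\mathcal N(V^*\diag(\lambda)V)\le c^{-1}\E\,\mathcal N(X^\circ)\le c^{-1}\E\,\mathcal N(X)\le2c^{-1}\E\,\mathcal N(G).
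\]
The second and third inequalities are Jensen's inequality; for the third, note that $\tau(X)$ is centred and independent of $X^\circ$.

\emph{The Gaussian estimate.} Put $\widetilde Y_a=\sum_{j<k}\zeta^{ja}Y_j$. Then
\[
\sum_{j<k}Y_j\otimes w^jGw^{-j}=\sum_{a,b}\widetilde Y_{a-b}\otimes P_aGP_b .
\]
In an eigenbasis of $w$, this has the law of a submatrix of
\[
\sqrt{N/n}\,\sum_{a,b}\widetilde Y_{a-b}\otimes e_{ab}\otimes G_{ab},
\]
where the $e_{ab}$ are the $M\times M$ matrix units and the $G_{ab}$ are independent and as in~\eqref{eq:HT}. By Parseval's identity,
\[
\sum_a\widetilde Y_a^*\widetilde Y_a=M\sum_jY_j^*Y_j\le Mk,
\]
and likewise with the adjoints in the other order. The maximum in~\eqref{eq:HT} is thus at most $MkN/n\le2k$. Here $d=nM$, so $(1+\log d)/N\le1$ for $n\ge n_0(k)$. This proves~\eqref{eq:tensor}.

\emph{Channels.} For any channel $\Phi$, the Choi matrix $J=\frac1n\sum_{i,l}e_ie_l^*\otimes\Phi(e_ie_l^*)$ is a state, and $\tau(X\Phi(Y))=\tr\big(J\,(Y^T\otimes X)\big)$. Hence
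\[
\sup_\Phi\Big|\sum_j\tau(X_j\Phi(Y_j))\Big|\le\Big\|\sum_jY_j^T\otimes X_j\Big\| .
\]
Take $X_j=Lw^jZw^{-j}L'$ and apply~\eqref{eq:tensor} to the contractions $Y_j^T$. This gives~\eqref{eq:modes}.
\end{proof}

\section{A covering estimate}

Let $\mathsf N(K,L)$ be the least number of translates of $L$ needed to cover $K$. The following bound is a standard consequence of the Sudakov inequalities.

\begin{lem}\label{lem:cover}
In the space of traceless Hermitian $n\times n$ matrices, $\log\mathsf N(B_1,uB_\infty)\le Cn/u$ for all $u>0$, with $C$ absolute.
\end{lem}
\begin{proof}
Let $B_2$ be the Hilbert--Schmidt unit ball of this space. A standard Gaussian element $X$ of the space satisfies $\E\|X\|\le C\sqrt n$. The Sudakov and dual Sudakov inequalities (see~\cite{AS}) give
\[
\log\mathsf N(B_1,aB_2)\le Cn/a^2,\qquad\log\mathsf N(aB_2,uB_\infty)\le Cna^2/u^2 .
\]
Add the two bounds and take $a=\sqrt u$.
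\end{proof}

\end{document}
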